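\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtcolorbox{protocol}{colback=white,colframe=black,boxrule=0.8pt,arc=1pt,breakable}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\rank}{rank}
\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathbf 1}

\title{The copy--entanglement tradeoff for Wasserstein tomography at small error}
\author{Claude}
\date{Autonomous unpublished manuscript}

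\begin{document}
\maketitle

\begin{abstract}
We study how many copies are needed to learn an arbitrary state of $m$ qubits to error $\eps$ in the normalized quantum Wasserstein distance, when each measurement acts on at most $b$ copies. Let $d=2^m$ and $r=d\,e^{-mg(\eps)}$, where $g(\eps)$ is the entropy of the distribution $(1-\eps,\eps/3,\eps/3,\eps/3)$. For $1/m\le\eps\le 0.189$, large $m$ and constant failure probability, we show that the sample complexity is $dr\max\{1,r/\sqrt b\}$, up to a factor $12^{\eps m}\,\mathrm{poly}(m)$. This is the cost of trace-distance tomography at rank $r$, although no assumption is made on the state. The lower bound allows adaptive measurements, and the upper bound uses none. In particular, for small fixed $\eps$, single-copy measurements require $d^{\,3-2\eps\log_2(1/\eps)+O(\eps)}$ copies and unrestricted measurements require $d^{\,2-\eps\log_2(1/\eps)+O(\eps)}$. The protocol applies a pretty good measurement in batches. It then uses positivity of the state to make one layer of Pauli noise count twice, so that its cost is governed by the additive energy of a Hamming sphere.
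\end{abstract}

\tableofcontents

\section{Introduction}

A tomography protocol measures copies of an unknown state $\rho$ on $\mb C^d$ and returns an estimate $\sigma$. The number of copies it needs depends on two choices: the distance in which $\sigma$ should approximate $\rho$, and the measurements that are allowed. For the trace distance, the role of the measurements is well understood. At small constant error, $\Theta(d^2)$ copies are needed if they can all be measured together \cite{OW16,Haah17}, and $\Theta(d^3)$ are needed if they are measured one at a time \cite{KRT17,CHLLS23}. If each measurement acts on at most $b\le d^2$ copies, the answer is $\Theta(d^3/\sqrt b)$ \cite{CLL24,PSW25,KLMR26}.

The role of the distance was recently examined by Grootveld, Maloney, Pollack and Wu \cite{GMPW26}. They showed that protocols which are equally good in trace distance can have different large-deviation rate functions. They also showed that this difference is visible in the sample complexity for the normalized quantum Wasserstein distance $\overline W_1$ of De Palma, Marvian, Trevisan and Lloyd \cite{DMTL21}. Roughly, $\overline W_1(\rho,\sigma)$ is the average fraction of the $m=\log_2d$ qubits that must be changed to turn $\rho$ into $\sigma$. An estimate that is accurate in $\overline W_1$ predicts the density of every Lipschitz observable, as well as the entropy per qubit.

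The separation in \cite{GMPW26} is a factor of order $\eps\log d$ between two particular protocols. It holds at the maximally mixed state, for failure probabilities below $e^{-d^2}$, and both protocols measure all copies together. It leaves open what the task itself costs:
\begin{itemize}
\item[]\textit{How many copies does Wasserstein tomography of an arbitrary state require, and how does the answer depend on the entanglement available to the measurements?}
\end{itemize}

We answer this question to leading order at small error, for every batch size $b$. Let $N_b(m,\eps,\delta)$ be the least number of copies with which some protocol, measuring at most $b$ copies at a time, achieves $\overline W_1(\rho,\sigma)<\eps$ with probability at least $1-\delta$ for every $m$-qubit state $\rho$ (Definition~\ref{def:sample}). Set
\begin{equation}\label{eq:g}
 g(x):=-x\log x-(1-x)\log(1-x)+x\log3 ,
\end{equation}
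and let $\eps_*=0.1892\ldots$ be the solution of $g(\eps_*)=\log2$. There are about $e^{mg(\eps)}$ Pauli errors of weight $\eps m$. We call
\begin{equation}\label{eq:r}
 r:=d\,e^{-mg(\eps)}
\end{equation}
the \emph{effective rank} at error $\eps$.

\begin{theorem}[Copy--entanglement tradeoff]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $d=2^m$, $b\in\mb N\cup\{\infty\}$, $0<\delta\le1/3$ and $1/m\le\eps<\eps_*$, and suppose that $r\ge3m$. Put
\[
 \Lambda:=dr\max\Bigl\{1,\frac r{\sqrt b}\Bigr\}.
\]
Then
\begin{equation}\label{eq:main}
 c\,m^{-4}\,\Lambda\;\le\;N_b(m,\eps,\delta)\;\le\;C\,m^{15}\,12^{\eps m}\,\Lambda\,\log\frac1\delta .
\end{equation}
The lower bound holds for adaptive protocols. The upper bound is attained by repeating one fixed measurement.
\end{theorem}

\noindent
The quantity $\Lambda$ is the sample complexity of learning a rank-$r$ state to small constant trace distance with $b$-copy measurements \cite{NZ26}. Thus, up to the factors in \eqref{eq:main}, passing to the Wasserstein distance is worth as much as a promise that the state has rank $r$. The next statement follows by taking logarithms.

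\begin{corollary}[Exponents]\label{cor:exponents}
Fix $0<\eps<\eps_*$, $0<\delta\le1/3$ and $\beta\ge0$. Let $b=\lceil d^\beta\rceil$ and $\varrho=1-g(\eps)/\log2$. As $m\to\infty$, every limit point of $\log N_b(m,\eps,\delta)/\log d$ lies in
\[
 \bigl[E,\;E+\eps\log_212\bigr],\qquad E:=\max\bigl\{1+\varrho,\;1+2\varrho-\beta/2\bigr\}.
\]
The same holds for $b=\infty$ with $E=1+\varrho$. In particular, as $\eps\to0$ the exponent is $3-2\eps\log_2(1/\eps)+O(\eps)$ for $b=1$, and $2-\eps\log_2(1/\eps)+O(\eps)$ for $b=\infty$.
\end{corollary}

\noindent
For example, take $\eps=1/16$, the largest error considered in \cite{GMPW26}. The exponent lies between $2.12$ and $2.36$ for single-copy measurements, and between $1.56$ and $1.79$ for unrestricted ones. The saving over trace distance is therefore a power of $d$. Entangled measurements retain a polynomial advantage, but it is smaller than in trace distance, because at small $\eps$ the single-copy exponent falls twice as fast.

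The two sides of \eqref{eq:main} do not match exactly, and we do not determine the $O(\eps)$ term in the exponent. At small $\eps$, the factor $12^{\eps m}$ amounts to multiplying $\eps$ by $1+O(1/\log(1/\eps))$. We make no claim about $\eps\ge\eps_*$, or about the optimal dependence on $\delta$.

The main difficulty is the factor $r^2$ in the upper bound. Let $\mc N$ apply a uniformly random Pauli error of weight about $\eps m$. This moves every state by at most $\eps$ in $\overline W_1$, so it is enough to learn $\mc N(\rho)$ in trace distance. Applying $\mc N$ to a standard single-copy estimator divides its variance by the number of errors. That gives about $d^2r$ copies, which is only half of the desired saving in the exponent. To obtain the other half, we estimate $\mc N^2(\rho)$ in operator norm, where the noise has been averaged twice, and we fit a \emph{state} to this estimate. The difference $\Delta$ between two states has trace norm at most $2$, so
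\begin{equation}\label{eq:idea}
 \|\mc N(\Delta)\|_1^2\le d\,\Tr\bigl[\Delta\,\mc N^2(\Delta)\bigr]\le2d\,\|\mc N^2(\Delta)\|_\infty .
\end{equation}
The estimate has the bias of one application of $\mc N$, but benefits from the averaging of two.

The paper is organized as follows. Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:tomography} defines the measurement model and computes the moments of the pretty good measurement that we use. In Section~\ref{sec:upper}, Theorem~\ref{thm:channel} bounds the cost of learning $\mc N(\rho)$ for an arbitrary Pauli channel, and Lemma~\ref{lem:energy} evaluates the bound for errors of fixed weight. In Section~\ref{sec:lower}, Proposition~\ref{prop:information} bounds the information that an adaptive protocol can obtain about a random low-rank state. Section~\ref{sec:W1} combines these results to prove Theorem~\ref{thm:main}.

\subsection{Related Work}

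State estimation was among the applications proposed in \cite[Section X]{DMTL21}. Rouz\'e and Stilck Fran\c{c}a \cite{RF24} learn Gibbs states that satisfy a transportation-cost inequality from very few copies. De Palma, Klein and Pastorello \cite{DKP24} treat arbitrary states in a weaker, local version of the distance. The rate functions compared in \cite{GMPW26} go back to Keyl \cite{Keyl06}, whose rate was shown to be optimal among covariant protocols in \cite{GMPW26a}. The exponent $2\log2-g(\eps)$ of $dr$ is the entanglement-assisted capacity of a depolarizing channel. Singh \cite{Singh26} showed that this capacity bounds the identification capacity, which measures the size of the set of channel outputs.

The tradeoff between copies and entanglement in trace distance was introduced by Chen, Li and Liu \cite{CLL24}. It was completed by Pelecanos, Spilecki and Wright \cite{PSW25} and by Keskin, Luo, Majid and Radzihovsky \cite{KLMR26}. The work closest to ours is that of Nayak and Zhou \cite{NZ26}, who settled the rank-$r$ case using a Gaussian joint measurement and a bound on the trace of the Fisher information. Lemma~\ref{lem:moments} is a version of the second-moment formulas of \cite{PSW25,PSTW25,NZ26}, and Lemma~\ref{lem:fisher} is a version of the Fisher information bound of \cite{NZ26}. We include proofs of both in the forms we need. The upper bounds in these works do not imply ours, since $\rho$ and $\mc N(\rho)$ may have full rank.

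Several other ingredients are borrowed. Smoothing is a standard way to bound classical Wasserstein errors \cite{BL21}. Fitting under an operator-norm constraint is the matrix Dantzig selector \cite{CT07,FGLE12}, and the use of H\"older's inequality in \eqref{eq:idea} is the ``slow rate'' argument for $\ell_1$-constrained regression \cite{GR04}. Large eigenvalues are removed scale by scale in \cite{CHLLS23,FO24}. The additive energy of binary Hamming spheres is studied in \cite{KS20}, and logarithmic Sobolev inequalities are used for Bayesian lower bounds in \cite{ALPC19}.

\section{Preliminaries}\label{sec:prelim}

We write $\mc D_d$ for the set of states on $\mb C^d=(\mb C^2)^{\otimes m}$, $\tau=\id/d$ for the maximally mixed state, and $\|\cdot\|_p$ for the Schatten norms. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

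The function $g$ in \eqref{eq:g} is concave, vanishes at $0$, and is strictly increasing on $[0,3/4]$. It satisfies
\begin{equation}\label{eq:gfacts}
 x\log\frac3x\le g(x)\le x\log\frac{3e}x,\qquad g'(x)\le\log\frac3x,\qquad
 3^t\binom mt\ge\frac{e^{mg(t/m)}}{m+1}.
\end{equation}

\subsection{Wasserstein distance and Pauli channels}

Following \cite{DMTL21}, for a traceless Hermitian operator $A$ set
\[
 \|A\|_{W_1}:=\frac12\min\Bigl\{\sum_{i=1}^m\|A_i\|_1:\ A=\sum_{i=1}^mA_i,\ A_i=A_i^\dagger,\ \Tr_iA_i=0\Bigr\}.
\]
Write $W_1(\rho,\sigma)=\|\rho-\sigma\|_{W_1}$ and $\overline W_1=W_1/m$. Let $\mathsf P_m$ be the set of the $4^m$ Hermitian Pauli strings. Up to phases it is the group $\mb Z_2^{2m}$. The weight $|P|$ of a string is its number of non-identity factors.

\begin{lemma}[Properties of $W_1$]\label{lem:W1}
Let $\rho,\sigma\in\mc D_d$ and $P\in\mathsf P_m$.
\begin{enumerate}
\item $W_1(\rho,\sigma)\le\frac m2\|\rho-\sigma\|_1$.
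\item $W_1(P\rho P,P\sigma P)=W_1(\rho,\sigma)$ and $W_1(\rho,P\rho P)\le|P|$.
\item If $w=\overline W_1(\rho,\sigma)\le3/4$, the von Neumann entropies satisfy $|S(\rho)-S(\sigma)|\le m\,g(w)$.
\end{enumerate}
\end{lemma}

Item 1 is \cite[Proposition 2]{DMTL21}, and item 3 is \cite[Theorem 9.1]{DT23}. Item 2 follows from the definition. For its second part, apply the factors of $P$ one at a time. Each step leaves the marginal on the other qubits unchanged, and so costs at most $1$.

A probability distribution $\nu$ on $\mathsf P_m$ defines the Pauli channel
\[
 \mc N_\nu(A):=\sum_P\nu(P)\,PAP .
\]
We have $\Tr[A\,\mc N_\nu(B)]=\Tr[\mc N_\nu(A)B]$ and $\mc N_\nu\circ\mc N_\nu=\mc N_{\nu*\nu}$, where $*$ is convolution on $\mb Z_2^{2m}$. We write $\|\nu\|_2^2=\sum_P\nu(P)^2$.

\subsection{Schur--Weyl duality}

We use the decomposition
\[
 (\mb C^d)^{\otimes k}=\bigoplus_{\lambda\vdash_dk}\mc P_\lambda\otimes\mc Q_\lambda,\qquad
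 A^{\otimes k}=\bigoplus_{\lambda\vdash_dk}\id_{\mc P_\lambda}\otimes q_\lambda(A).
\]
Here $\lambda$ runs over Young diagrams with $k$ boxes and $\ell(\lambda)\le d$ rows. The space $\mc P_\lambda$ is an irreducible representation of $S_k$, and $(\mc Q_\lambda,q_\lambda)$ is an irreducible polynomial representation of $\mathrm{GL}(d)$. Let $\Pi_\lambda$ project onto the block $\lambda$. Weak Schur sampling is the measurement $\{\Pi_\lambda\}$.

We need three standard facts. For $A\ge0$, the operator $q_\lambda(A)$ is positive semidefinite, and it is nonzero when $\rank A\ge\ell(\lambda)$. Every entry of every weight of $\mc Q_\lambda$ is at most $\lambda_1$. Finally, if $\mu$ has $k-1$ boxes, then $\Pi_\lambda$ commutes with $\Pi_\mu\otimes\id$, and their product vanishes unless $\lambda$ is obtained by adding a box to $\mu$.

\begin{lemma}[First row and first column]\label{lem:young}
If $\lambda$ is obtained by weak Schur sampling from $\rho^{\otimes k}$, then
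\[
 \E\,\ell(\lambda)\le5\sqrt k,\qquad \E\,\lambda_1\le1+6\sqrt k+30k\|\rho\|_\infty .
\]
\end{lemma}

Bounds of this kind are well known \cite{OW16}. A proof is given in Appendix~\ref{app:young}.

\section{Tomography with limited entanglement}\label{sec:tomography}

\subsection{Sample complexity}

A \emph{$b$-copy protocol} on $n$ copies proceeds in rounds. In each round it chooses a number $k\le b$ and a POVM on $k$ fresh copies of $\rho$. These choices may depend on earlier outcomes and on private randomness. Only classical information is kept between rounds, and at most $n$ copies are used in total. The output $\sigma\in\mc D_d$ is a function of the transcript, which consists of the outcomes and the randomness. The case $b=\infty$ allows every POVM on $n$ copies.

\begin{definition}[Wasserstein sample complexity]\label{def:sample}
$N_b(m,\eps,\delta)$ is the least $n$ for which some $b$-copy protocol on $n$ copies satisfies
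\[
 \mb P_\rho\bigl[\overline W_1(\rho,\sigma)\ge\eps\bigr]\le\delta\qquad\text{for every }\rho\in\mc D_d .
\]
\end{definition}

This is the minimax version of the definition in \cite{GMPW26}, which fixes both the protocol and the state.

\subsection{Weak-Schur sampling Hilbert--Schmidt PGM}

Let $\gamma_\ell$ be the law of a $d\times\ell$ matrix $Z$ with independent standard complex Gaussian entries. By Schur's lemma,
\[
 \int q_\lambda(ZZ^\dagger)\,d\gamma_{\ell(\lambda)}(Z)=c_\lambda\id_{\mc Q_\lambda}
\]
for some $c_\lambda>0$. The following measurement is therefore well defined.

\begin{protocol}
Given $k$ copies of $\rho$:
\begin{enumerate}
\item Apply weak Schur sampling. Let $\lambda$ be the outcome and put $\ell=\ell(\lambda)$.
\item Measure $\mc Q_\lambda$ with the POVM $c_\lambda^{-1}q_\lambda(ZZ^\dagger)\,d\gamma_\ell(Z)$.
\item Output $Y:=(ZZ^\dagger-\ell\,\id)/k$.
\end{enumerate}
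\end{protocol}

The state $ZZ^\dagger/\Tr ZZ^\dagger$ is the outcome of the pretty good measurement (PGM) of \cite{PSTW25}, whose rate function is computed in \cite[Section 5.1]{GMPW26}. For $k=1$ it is the uniform POVM on pure states. We call $Y$ a \emph{sample}.

\begin{lemma}[Moments of a sample]\label{lem:moments}
We have $\E Y=\rho$. Moreover, $\xi:=Y-\rho$ satisfies, for every complex matrix $A$,
\begin{equation}\label{eq:variance}
 \E\,|\Tr A\xi|^2\le\frac1k\Tr\bigl[\rho(AA^\dagger+A^\dagger A)\bigr]+\frac5{k^{3/2}}\|A\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $H$ be Hermitian and let $s$ be real with $|s|\,\|H\|_\infty<1$. The substitution $Z\mapsto(\id-sH)^{-1/2}Z$ gives
\[
 \int e^{s\Tr HZZ^\dagger}q_\lambda(ZZ^\dagger)\,d\gamma_\ell(Z)=c_\lambda\det(\id-sH)^{-\ell}\,q_\lambda\bigl((\id-sH)^{-1}\bigr).
\]
Pairing this with $\rho^{\otimes k}$ and summing over $\lambda$, we obtain
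\[
 \E\Bigl[e^{s\Tr HZZ^\dagger}\det(\id-sH)^{\ell}\Bigr]=\Bigl(\Tr\bigl[\rho(\id-sH)^{-1}\bigr]\Bigr)^k .
\]
The random variable on the left equals $\exp\bigl(sk\Tr HY-\tfrac12s^2\ell\Tr H^2+O(s^3)\bigr)$. Comparing coefficients of $s$ gives $\E\Tr HY=\Tr\rho H$. Comparing coefficients of $s^2$ gives
\[
 \frac{k^2}2\E(\Tr HY)^2-\frac{\E\ell}2\Tr H^2=k\Tr\rho H^2+\binom k2(\Tr\rho H)^2 .
\]
Hence
\[
 \Var(\Tr HY)=\frac{2\Tr\rho H^2-(\Tr\rho H)^2}k+\frac{\E\ell}{k^2}\Tr H^2 .
\]
Now write $A=H_1+iH_2$ with $H_1,H_2$ Hermitian. Then $|\Tr A\xi|^2=(\Tr H_1\xi)^2+(\Tr H_2\xi)^2$ and $H_1^2+H_2^2=\frac12(AA^\dagger+A^\dagger A)$. Together with Lemma~\ref{lem:young}, this proves \eqref{eq:variance}.
\end{proof}

\section{Tomography up to a Pauli channel}\label{sec:upper}

In this section we learn $\mc N_\nu(\rho)$ from noiseless copies of $\rho$. The channel appears only in the classical post-processing.

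\begin{theorem}[Learning the output of a Pauli channel]\label{thm:channel}
Let $\nu$ be a probability distribution on $\mathsf P_m$. Let $1\le k\le d^2$ be an integer, $1/d\le\zeta\le1$ and $0<\delta\le1/3$. There is a nonadaptive $k$-copy protocol which uses at most
\begin{equation}\label{eq:channel}
 \frac{Cm^3}{\zeta^4}\Bigl(d\sqrt k+\frac{d^3\,\|\nu*\nu\|_2^2}{\sqrt k}\Bigr)\log\frac1\delta
\end{equation}
copies and, for every $\rho\in\mc D_d$, outputs a state $\sigma$ with $\|\sigma-\mc N_\nu(\rho)\|_1\le3\zeta$ with probability at least $1-\delta$.
\end{theorem}

For comparison, take $k=1$ and simply apply $\mc N_\nu$ to the average of the samples. The second-moment bound for that estimator has $\|\nu\|_2^2$ in place of $\|\nu*\nu\|_2^2$. If $\nu$ is uniform on $V$ strings, the former is $1/V$, while the latter can be of order $1/V^2$.

\subsection{Estimates in operator norm}

On a subspace where $\rho$ is small, the variance bound \eqref{eq:variance} is isotropic. A Pauli channel then reduces the matrix variance by its collision probability.

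\begin{lemma}[Matrix variance]\label{lem:matrixvariance}
Let $F$ be a projector with $\|F\rho F\|_\infty\le a$, where $a\ge k^{-1/2}$. For every probability distribution $\kappa$ on $\mathsf P_m$,
\[
 \Bigl\|\E\bigl[\mc N_\kappa(F\xi F)^2\bigr]\Bigr\|_\infty\le\frac{7ad}k\,\|\kappa\|_2^2 .
\]
\end{lemma}

\begin{proof}
Applying \eqref{eq:variance} to $FAF$ gives $\E|\Tr AF\xi F|^2\le(7a/k)\|A\|_2^2$ for every $A$. Let $v$ be a unit vector and let $(e_j)$ be an orthonormal basis. Then
\[
 \E\langle v|\mc N_\kappa(F\xi F)^2|v\rangle
 =\sum_j\E\bigl|\Tr\bigl[\mc N_\kappa(|v\rangle\langle e_j|)\,F\xi F\bigr]\bigr|^2
 \le\frac{7a}k\sum_j\bigl\|\mc N_\kappa(|v\rangle\langle e_j|)\bigr\|_2^2 .
\]
The last sum equals $\sum_{P,P'}\kappa(P)\kappa(P')\langle v|PP'|v\rangle\Tr(P'P)=d\|\kappa\|_2^2$.
\end{proof}

We have controlled only second moments, so we replace the empirical mean by a truncated one. The following consequence of a theorem of Minsker \cite{Minsker18} is proved in Appendix~\ref{app:mean}.

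\begin{lemma}[Matrix mean estimation]\label{lem:mean}
Let $v\ge0$ and $d^{-9}\le\eta\le1$. There is an estimator with the following property. Let $S$ be any random Hermitian $d\times d$ matrix with $\|\E S\|_\infty\le1$ and $\|\E(S-\E S)^2\|_\infty\le v$. From at most $Cm^2(1+v/\eta^2)$ independent copies of $S$, the estimator returns a Hermitian $M$ such that $\|M-\E S\|_\infty\le\eta$ with probability at least $1-1/(100m)$.
\end{lemma}

\subsection{The protocol}

The protocol learns the large eigenvalues of $\rho$ directly and applies \eqref{eq:idea} to the rest. Every use of samples below takes fresh ones, in a number fixed in advance.

\begin{protocol}
Measure all copies in batches of size $k$, obtaining independent samples $Y$.
\begin{enumerate}
\item \textit{Locate the large eigenvalues.} Let $F_0=\id$ and $h=\lceil\log_2\sqrt k\rceil$. For $i=0,\dots,h-1$, put $a_i=2^{-i}$ and use Lemma~\ref{lem:mean} to estimate $F_i\rho F_i$ to accuracy $a_i/8$. Compress the estimate to the range of $F_i$. Within that range, let $F_{i+1}$ project onto its eigenvalues that are at most $3a_i/8$. Set $F=F_h$.
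\item \textit{Estimate the low-rank part.} Average samples to obtain $\overline Y$, and set $\widehat\rho_1=\overline Y-F\overline YF$.
\item \textit{Fit the remaining part.} Put $\eta=\zeta^2/(64d)$. Use Lemma~\ref{lem:mean} to obtain an estimate $M$ of $\mc N_{\nu*\nu}(F\rho F)$ to accuracy $\eta$. Choose $\widehat\rho_2$ such that
\[
 \widehat\rho_2\ge0,\qquad\Tr\widehat\rho_2\le1,\qquad\|\mc N_{\nu*\nu}(\widehat\rho_2)-M\|_\infty\le\eta .
\]
If no such operator exists, set $\widehat\rho_2=0$.
\item Output a state closest in trace norm to $\mc N_\nu(\widehat\rho_1+\widehat\rho_2)$.
\end{enumerate}
\end{protocol}

\begin{proof}[Proof of Theorem~\ref{thm:channel}]
Since $k\le d^2$, we have $h\le m$ and $k\le d\sqrt k$. In each step we condition on the data used so far, and assume that the earlier steps have succeeded.

\emph{Step 1.} We show by induction that $\|F_i\rho F_i\|_\infty\le a_i$. This holds for $i=0$. For $i<h$ we have $a_i\ge k^{-1/2}$. Lemma~\ref{lem:matrixvariance}, with $\kappa$ concentrated at the identity, lets us apply Lemma~\ref{lem:mean} to $S=F_iYF_i$ with $v=7a_id/k$. The number of copies used is at most
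\[
 Cm^2k\Bigl(1+\frac d{a_ik}\Bigr)\le Cm^2d\sqrt k .
\]
If the estimate is accurate, then $\|F_{i+1}\rho F_{i+1}\|_\infty\le3a_i/8+a_i/8=a_{i+1}$. Every unit vector $u$ in the range of $F_i-F_{i+1}$ has $\langle u|\rho|u\rangle\ge a_i/4$, so this range has dimension at most $4/a_i$. Thus, with probability at least $0.99$ and using at most $Cm^3d\sqrt k$ copies, we obtain
\begin{equation}\label{eq:F}
 \|F\rho F\|_\infty\le k^{-1/2},\qquad s:=\rank(\id-F)\le8\sqrt k .
\end{equation}

\emph{Step 2.} Suppose that $\overline Y$ is the average of $N$ samples. Write $\overline\xi=\overline Y-\rho$ and $F^\perp=\id-F$. The error in estimating $\rho-F\rho F$ is
\[
 \Delta_1:=\widehat\rho_1-(\rho-F\rho F)=F^\perp\overline\xi+F\overline\xi F^\perp ,
\]
so $\|\Delta_1\|_1\le2\|F^\perp\overline\xi\|_1\le2\sqrt s\,\|F^\perp\overline\xi\|_2$. Apply \eqref{eq:variance} to the $sd$ matrix entries of $F^\perp\xi$, in a basis adapted to $F$. This gives
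\[
 \E\|F^\perp\xi\|_2^2\le\frac{d+s}k+\frac{5sd}{k^{3/2}}\le\frac{42d}k .
\]
Therefore $\E\|\Delta_1\|_1^2\le Cd/(N\sqrt k)$. By Markov's inequality, $N=\lceil Cd/(\zeta^2\sqrt k)\rceil$ samples ensure $\|\Delta_1\|_1\le\zeta/4$ with probability at least $0.9$. They use at most $Cd\sqrt k/\zeta^2$ copies.

\emph{Step 3.} By \eqref{eq:F} and Lemma~\ref{lem:matrixvariance}, Lemma~\ref{lem:mean} applies to $S=\mc N_{\nu*\nu}(FYF)$ with $v=7d\|\nu*\nu\|_2^2/k^{3/2}$. Note that $\eta\ge1/(64d^3)\ge d^{-9}$. The number of copies used is at most
\[
 Cm^2\Bigl(k+\frac{d^3\|\nu*\nu\|_2^2}{\zeta^4\sqrt k}\Bigr).
\]
With probability at least $0.99$ the estimate $M$ is accurate. In that case $F\rho F$ satisfies the three constraints, so a feasible $\widehat\rho_2$ exists. The difference $\Delta_2:=\widehat\rho_2-F\rho F$ has $\|\mc N_{\nu*\nu}(\Delta_2)\|_\infty\le2\eta$. Both of its terms are positive with trace at most one, so $\|\Delta_2\|_1\le2$. Consequently,
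\[
 \|\mc N_\nu(\Delta_2)\|_1^2\le d\,\|\mc N_\nu(\Delta_2)\|_2^2=d\,\Tr\bigl[\Delta_2\,\mc N_{\nu*\nu}(\Delta_2)\bigr]\le4d\eta=\frac{\zeta^2}{16}.
\]

\emph{Step 4.} All three steps succeed with probability at least $0.88$. Since $\mc N_\nu$ contracts the trace norm, we then have
\[
 \|\mc N_\nu(\widehat\rho_1+\widehat\rho_2)-\mc N_\nu(\rho)\|_1\le\|\Delta_1\|_1+\|\mc N_\nu(\Delta_2)\|_1\le\zeta/2 .
\]
As $\mc N_\nu(\rho)$ is a state, the output is within $\zeta$ of it.

Finally, run the protocol $\lceil C\log(1/\delta)\rceil$ times. By Hoeffding's inequality, with probability at least $1-\delta$ more than half of the outputs are within $\zeta$ of $\mc N_\nu(\rho)$. Return an output that is within $2\zeta$ of more than half of the outputs. On this event such an output exists, and it is within $3\zeta$ of $\mc N_\nu(\rho)$. Adding the costs of the steps gives \eqref{eq:channel}.
\end{proof}

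\subsection{Additive energy of a Hamming sphere}

Let $\nu_t$ be the uniform distribution on the $V_t=3^t\binom mt$ Pauli strings of weight $t$.

\begin{lemma}[Additive energy]\label{lem:energy}
For every integer $0\le t<m$,
\[
 \|\nu_t*\nu_t\|_2^2\le(m+1)^4\,12^t\,e^{-2mg(t/m)} .
\]
\end{lemma}

\begin{proof}
The case $t=0$ is immediate, so let $t\ge1$. We have $\|\nu_t*\nu_t\|_2^2=\mc E_t/V_t^4$, where $\mc E_t$ counts the quadruples of weight-$t$ strings whose product is proportional to the identity.

On one qubit there are $64$ quadruples of Pauli operators with product proportional to the identity. The numbers of these with $0,1,2,3,4$ non-identity entries are $1,0,18,24,21$. Each quadruple counted by $\mc E_t$ has total weight $4t$. Hence, for every $z>0$,
\[
 \mc E_t\,z^{4t}\le(1+18z^2+24z^3+21z^4)^m\le(1+10z^2)^{2m}.
\]
The second inequality holds because $2-24z+79z^2$ has negative discriminant.

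Put $x=t/m$ and $y=x/(3(1-x))$, so that $(1+3y)^my^{-t}=e^{mg(x)}$. Choosing $10z^2=3y$ gives
\[
 \mc E_t\le(10/3)^{2t}e^{2mg(x)}\le12^te^{2mg(x)} .
\]
The lemma now follows from the lower bound on $V_t$ in \eqref{eq:gfacts}.
\end{proof}

Another choice of noise would not remove the exponential factor. If $\nu$ is supported on weights at most $xm$, with $x\le3/8$, then $\nu*\nu$ is supported on at most $e^{mg(2x)}$ strings. Thus $\|\nu*\nu\|_2^2\ge e^{-mg(2x)}$, and $2g(x)-g(2x)=x\log4+O(x^2)$.

\section{Information bounds for adaptive protocols}\label{sec:lower}

Fix an integer $1\le R\le d$. Let $X$ be uniformly distributed on the sphere $\{X\in\mb C^{d\times R}:\|X\|_2=1\}$, which has real dimension $D=2dR-1$. Put $\rho_X=XX^\dagger$.

We use the logarithmic Sobolev inequality on the sphere \cite{MW82}. For Lipschitz $f$,
\begin{equation}\label{eq:LSI}
 \Ent(f^2):=\E\bigl[f^2\log f^2\bigr]-\E f^2\,\log\E f^2\le\frac2D\,\E|\nabla f|^2 .
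\end{equation}
By Herbst's argument \cite[Section 5.4]{BGL14}, every $L$-Lipschitz $f$ then satisfies
\begin{equation}\label{eq:concentration}
 \mb P[f\le\E f-s]\le\exp\Bigl(-\frac{Ds^2}{2L^2}\Bigr),\qquad s>0 .
\end{equation}

For a measurement with outcome probabilities $p_y(X)$, the trace of the Fisher information is
\[
 \mc J(X):=\sum_{y:\,p_y(X)>0}\frac{|\nabla p_y(X)|^2}{p_y(X)} ,
\]
where the gradient is taken along the sphere. Since $p_y$ is smooth and nonnegative, $\nabla p_y$ vanishes wherever $p_y$ does. For continuous outcomes, $p_y$ is a density with respect to the trace of the POVM, and sums over $y$ are to be read as integrals.

\begin{lemma}[Fisher information of one batch]\label{lem:fisher}
For every POVM applied to $\rho_X^{\otimes k}$,
\[
 \mc J(X)\le120\,kd\,\min\bigl\{R,\ \sqrt k+k\|\rho_X\|_\infty\bigr\}.
\]
\end{lemma}

\begin{proof}
Viewed as a vector, $X$ purifies $\rho_X$. Along any unit tangent direction, the quantum Fisher information of $k$ copies of this pure state is at most $4k$, and this bounds the Fisher information of every measurement. Summing over $D$ orthonormal directions gives $\mc J\le8kdR$.

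For the second bound, note that $\rho_X^{\otimes k}$ commutes with every $\Pi_\lambda$. We may therefore replace each POVM element by its block-diagonal part. Splitting an element into smaller ones can only increase $\mc J$, by the Cauchy--Schwarz inequality. So we may assume that each element is $|u\rangle\langle u|$, for a vector $u$ in the range of some $\Pi_\lambda$.

Fix such a $u$. Its probability is $p=\|\phi\|^2$, where $\phi=(X^\dagger)^{\otimes k}u$. Let $\chi_j$ be obtained by applying $X^\dagger$ to every tensor factor of $u$ except the $j$th. For a direction $B\in\mb C^{d\times R}$ with $\|B\|_2=1$, write $B_j$ for $B$ acting on the $j$th factor. The derivative of $p$ in this direction is
\[
 \partial_Bp=2\operatorname{Re}\sum_{j=1}^k\langle B_j\phi,\chi_j\rangle .
\]
The map $(X^\dagger)^{\otimes k}$ commutes with permutations, so $\phi$ lies in the block $\lambda$ of $(\mb C^R)^{\otimes k}$. On that block the eigenvalues of $\sum_j(B^\dagger B)_j$ have the form $\sum_iw_i\beta_i$, where $w$ is a weight and the $\beta_i$ are the eigenvalues of $B^\dagger B$. Since $w_i\le\lambda_1$ and $\sum_i\beta_i=1$, we get $\sum_j\|B_j\phi\|^2\le\lambda_1p$. The Cauchy--Schwarz inequality now gives
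\[
 |\nabla p|^2\le4\lambda_1\,p\sum_{j=1}^k\|\chi_j\|^2 .
\]

The POVM elements in the block $\lambda$ sum to $\Pi_\lambda$. Hence, for each $j$, the sum of $\|\chi_j\|^2$ over these elements is $\Tr[\Pi_\lambda(\rho_X^{\otimes(k-1)}\otimes\id)]$. The branching rule gives
\[
 \sum_{\lambda\vdash_dk}\lambda_1\Pi_\lambda\le\sum_{\mu\vdash_dk-1}(\mu_1+1)\,\Pi_\mu\otimes\id .
\]
It follows that $\mc J\le4kd\,(1+\E\mu_1)$, where $\mu$ is obtained by weak Schur sampling from $\rho_X^{\otimes(k-1)}$. Lemma~\ref{lem:young} completes the proof.
\end{proof}

\begin{proposition}[Information in a transcript]\label{prop:information}
Let $T$ be the transcript of a $b$-copy protocol on $n$ copies of $\rho_X$. Then
\[
 I(X;T)\le Cn\min\Bigl\{1,\frac{\sqrt b}R\Bigr\}.
\]
\end{proposition}

\begin{proof}
The probability $p_y(X)$ of a transcript $y$ is a product of conditional probabilities, one for each round. Thus $\nabla\log p_y$ is a sum of one score for each round. Given $X$ and the earlier outcomes, each score has mean zero, so the scores are orthogonal. The batch sizes are at most $b$ and sum to at most $n$. Lemma~\ref{lem:fisher} therefore bounds the Fisher information of the transcript by
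\[
 \mc J_T(X)\le120\,nd\,\min\bigl\{R,\ \sqrt b+b\|\rho_X\|_\infty\bigr\}.
\]

Write $X=G/\|G\|_2$ for a standard complex Gaussian $d\times R$ matrix $G$. Then $X$ is independent of $\|G\|_2$, and $\E\|G\|_\infty^2\le Cd$ by \cite[Theorem 4.4.5]{Vershynin18}. Hence $\E\|\rho_X\|_\infty=\E\|G\|_\infty^2/(dR)\le C/R$. If $\sqrt b\le R$, then $b/R\le\sqrt b$. In all cases we obtain
\[
 \E\,\mc J_T\le Cnd\min\{R,\sqrt b\}.
\]

Each $\sqrt{p_y}$ is the norm of a polynomial map of $X$ and $\overline X$, and so is Lipschitz. By \eqref{eq:LSI},
\[
 I(X;T)=\sum_y\Ent(p_y)\le\frac2D\sum_y\E\bigl|\nabla\sqrt{p_y}\bigr|^2=\frac{\E\,\mc J_T}{2D}.
\]
Since $D\ge dR$, the proposition follows.
\end{proof}

\section{Sample complexity under Wasserstein distance}\label{sec:W1}

A packing argument would lose a factor of two in the error, and this would change the exponent. Instead we show that any fixed estimate is, with overwhelming probability, almost as far from $\rho_X$ as $\tau$ is.

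\begin{lemma}[Small-ball estimate]\label{lem:smallball}
Suppose that $\eps>0$, $\eps+1/m\le3/4$ and $\log(d/R)\ge m\,g(\eps+1/m)$. Then, for every $\sigma\in\mc D_d$,
\[
 \mb P\bigl[\overline W_1(\rho_X,\sigma)\le\eps\bigr]\le\exp\Bigl(-\frac{dR}{2m^2}\Bigr).
\]
\end{lemma}

\begin{proof}
The state $\rho_X$ has rank at most $R$, so $S(\tau)-S(\rho_X)\ge m\,g(\eps+1/m)$. By item 3 of Lemma~\ref{lem:W1} and the strict monotonicity of $g$, we have $W_1(\rho_X,\tau)\ge\eps m+1$ for every $X$.

Let $f(X)=W_1(\rho_X,\sigma)$. Both $W_1$ and the law of $\rho_X$ are invariant under Pauli conjugation, so $\E f=\E\,W_1(\rho_X,P\sigma P)$ for every $P$. The average of $P\sigma P$ over $\mathsf P_m$ is $\tau$. By convexity,
\[
 \E f\ge\E\,W_1(\rho_X,\tau)\ge\eps m+1 .
\]
By item 1 of Lemma~\ref{lem:W1}, $|f(X)-f(X')|\le\frac m2\|\rho_X-\rho_{X'}\|_1\le m\|X-X'\|_2$. Now apply \eqref{eq:concentration} with $s=1$ and $L=m$.
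\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\eps\ge1/m$, \eqref{eq:gfacts} gives $e^{mg(\eps)}\ge3m$. The assumption $r\ge3m$ therefore implies $d\ge9m^2$.

\emph{Upper bound.} Apply Theorem~\ref{thm:channel} with
\[
 t=\lfloor\eps m\rfloor-1,\qquad\nu=\nu_t,\qquad\zeta=\frac1{3m},\qquad k=\min\{b,\lfloor r^2\rfloor\}.
\]
By Lemma~\ref{lem:W1} and convexity, $W_1(\rho,\mc N_\nu(\rho))\le t$. So with probability at least $1-\delta$ the output satisfies
\[
 W_1(\rho,\sigma)\le t+\frac m2\cdot3\zeta=t+\frac12<\eps m .
\]

It remains to count copies. The function $g$ is subadditive, being concave with $g(0)=0$. Since $0<\eps-t/m\le2/m$, \eqref{eq:gfacts} gives
\[
 m\,g(\eps)-m\,g(t/m)\le m\,g(\eps-t/m)\le2\log(3em/2).
\]
Lemma~\ref{lem:energy} then yields
\[
 d^3\|\nu*\nu\|_2^2\le Cm^8\,12^{\eps m}\,d^3e^{-2mg(\eps)}=Cm^8\,12^{\eps m}\,dr^2 .
\]
Our choice of $k$ ensures $d\sqrt k\le dr\le\Lambda$ and $dr^2/\sqrt k\le2\Lambda$. Substituting into \eqref{eq:channel} gives the upper bound in \eqref{eq:main}.

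\emph{Lower bound.} Let $R=\lfloor r/(3m)\rfloor$, so that $R\ge1$ and $R\ge r/(6m)$. By concavity and \eqref{eq:gfacts},
\[
 m\,g(\eps+1/m)\le m\,g(\eps)+g'(\eps)\le m\,g(\eps)+\log(3m)\le\log(d/R).
\]
Also $\eps+1/m\le2\eps_*<3/4$, so Lemma~\ref{lem:smallball} applies.

Take a $b$-copy protocol on $n$ copies that satisfies Definition~\ref{def:sample}, and run it on $\rho_X$. Consider the event that its output is within $\eps$ of $\rho_X$. Under the joint law of $(X,T)$, this event has probability at least $2/3$. Under the product of the marginals, it has probability at most $e^{-dR/(2m^2)}$. Data processing for the relative entropy gives
\[
 I(X;T)\ge\frac23\cdot\frac{dR}{2m^2}-\log2\ge\frac{dR}{6m^2},
\]
where the last step uses $d\ge9m^2$. Comparing with Proposition~\ref{prop:information}, we conclude that
\[
 n\ge\frac{c\,dR}{m^2}\max\Bigl\{1,\frac R{\sqrt b}\Bigr\}\ge\frac c{m^4}\,\Lambda .\qedhere
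\]
\end{proof}

\appendix

\section{Young-diagram bounds}\label{app:young}

\begin{proof}[Proof of Lemma~\ref{lem:young}]
Let $p$ be the spectrum of $\rho$, with largest entry $p_1$. The case $k=0$ is trivial, so let $k\ge1$. The diagram $\lambda$ has the law of the RSK shape of a word of $k$ independent letters drawn from $p$; see \cite{OW16}. Its first row is the length of a longest weakly increasing subsequence. Its number of rows is the length of a longest strictly decreasing subsequence.

A fixed set of $j$ positions is strictly decreasing with probability at most $1/j!$. Hence
\[
 \mb P[\ell(\lambda)\ge j]\le\binom kj\frac1{j!}\le\Bigl(\frac{e^2k}{j^2}\Bigr)^j .
\]
This is at most $2^{-j}$ for $j\ge4\sqrt k$, so $\E\ell(\lambda)\le4\sqrt k+1\le5\sqrt k$.

A fixed set of $j$ positions is weakly increasing with probability $h_j(p)$, the complete homogeneous symmetric polynomial. Expanding it in power sums,
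\[
 h_j(p)=\frac1{j!}\sum_{\pi\in S_j}\ \prod_{\text{cycles }\omega\text{ of }\pi}\ \sum_ip_i^{|\omega|}
 \le\frac1{j!}\sum_{\pi\in S_j}p_1^{\,j-\#\mathrm{cycles}(\pi)}=\frac1{j!}\prod_{i=0}^{j-1}(1+ip_1).
\]
Therefore $\mb P[\lambda_1\ge j]\le\bigl(e^2k(1+jp_1)/j^2\bigr)^j$. This is at most $2^{-j}$ for $j\ge6\sqrt k+30kp_1$. Summing over $j$ proves the second bound.
\end{proof}

\section{Matrix mean estimation}\label{app:mean}

Let $\psi(x)=\operatorname{sgn}(x)\log(1+|x|+x^2/2)$, applied to Hermitian matrices by the functional calculus. We use the following form of \cite[Theorem 3.1]{Minsker18}. Let $S_1,\dots,S_N$ be independent copies of a random Hermitian $d\times d$ matrix $S$ with $\|\E S^2\|_\infty\le w$. Let $L>0$ and $\theta=\sqrt{2L/(Nw)}$. Then, with probability at least $1-2de^{-L}$,
\begin{equation}\label{eq:minsker}
 \Bigl\|\frac1{N\theta}\sum_{i=1}^N\psi(\theta S_i)-\E S\Bigr\|_\infty\le\sqrt{\frac{2Lw}N}.
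\end{equation}
This bound involves the uncentered second moment. We remove the mean by iteration, as is also done in \cite{Minsker18}.

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Set
\[
 J=\lceil\log_2(1/\eta)\rceil\le9m,\qquad L=\log(1800m^2d),\qquad N=\lceil8L(1+v/\eta^2)\rceil,
\]
and let $M_0=0$. Suppose that $j<J$ and $\|M_j-\E S\|_\infty\le2^{-j}$. Conditionally on $M_j$,
\[
 \E(S-M_j)^2=\E(S-\E S)^2+(\E S-M_j)^2,
\]
which has norm at most $w=v+4^{-j}$. Since $2^{-j}\ge\eta$, we have $w\le4^{-j}(1+v/\eta^2)$.

Apply the estimator in \eqref{eq:minsker} to $N$ fresh copies of $S-M_j$, and add $M_j$ to the result to obtain $M_{j+1}$. Except with probability $2de^{-L}$,
\[
 \|M_{j+1}-\E S\|_\infty\le\sqrt{2Lw/N}\le2^{-j-1}.
\]
Thus $M=M_J$ has error at most $\eta$, except with probability $2dJe^{-L}\le1/(100m)$. The number of copies of $S$ used is $JN\le Cm^2(1+v/\eta^2)$.
\end{proof}

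\end{document}
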